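# Understanding the Cost of Wasserstein Evaluation of Diffusion Models via Approximate Score Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability flow distance (PFD) compares two diffusion models through score evaluations alone. It was proposed as an efficient and accurate substitute for distances such as $W_2$. We determine how accurate any method with this access can be in the worst case. Let $p,q$ be supported in the unit ball of $\mathbb R^d$, and let their denoisers be available at every point and noise level with error at most $d^{-2}$. For a fixed small tolerance $\varepsilon$ and $C\sqrt{\log d/d}\le\delta\le c$, we prove that distinguishing $W_2(p,q)\le\delta$ from $W_2(p,q)>\varepsilon$ takes $\exp(\Theta(\delta^2d))$ queries. Consequently, the best approximation factor for $W_2$ with polynomially many queries and additive error $\varepsilon$ is $\Theta(\sqrt{d/\log d})$. For distributions with at most $N$ atoms, the same statements hold with $\min\{d,\log N\}$ in place of $d$. The lower bound covers all adaptive black-box algorithms, but not access to exact real-valued scores.

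## 1 Introduction

To measure whether a distilled diffusion model generalizes, one must compare its distribution with that of its teacher. From samples alone, a comparison in Wasserstein distance has a cost exponential in the dimension [DNNR09, NR19]. Zhang et al. [ZHC+25] observed that distillation offers more than samples, because both score functions can be evaluated. Their PFD runs the two probability flow ODEs from a common seed and records the root-mean-square distance between the outputs. They show that $W_2\le\mathtt{PFD}$, report a correlation of 0.992 between the two on five-dimensional Gaussian mixtures, and list PFD as the only metric in their comparison that is both efficient and accurate.

However, $W_2\le\mathtt{PFD}$ does not prevent a good student from receiving a bad grade. A nearly linear reverse inequality is known when one distribution is sufficiently regular, with constants that depend on that distribution [CEP26]. For general data, one might hope to improve PFD by using the scores more cleverly. An evaluator could denoise the teacher's samples with the student, compute likelihoods, or use a denoiser as a nearest-neighbor oracle.

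Existing lower bounds leave this hope open. The communication bound of [AIK08] is $\Omega(d/K^2)$ bits for approximating $W_2$ within a factor $K$, which is less than the size of one score vector. The score-query bound of [XP26] concerns sampling and is of order $\sqrt d$. To our knowledge, no superpolynomial score-query bound was known for comparing two models.

**Our Contribution.** Taking agreement with $W_2$ as the meaning of accuracy, we find the optimal trade-off between efficiency and accuracy, for bounded data, approximate scores and a fixed additive tolerance.

- **An exponential lower bound.** We construct pairs of models that differ by moving mass a distance $\delta$. With $\exp(c\delta^2d)$ queries, they cannot be distinguished from pairs at distance greater than 1. The oracles have error at most $\exp(-c\delta^2d)$ at *every* input, including inputs far from the data.
- **A matching algorithm.** We give a tester that uses $\mathrm{poly}(d)\exp(O(\delta^2d))$ queries. Its cost depends only on a covering number of the data, and it does not need to know the cover.
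- **The limit of improving PFD.** With $Q$ queries, for $d^5\le Q\le e^{cd}$, the optimal approximation factor is $\Theta(\sqrt{d/\log Q})$. No choice of solver, schedule or coupling avoids this loss.

## 2 Introduction of the Score Query Model

### 2.1 Denoiser Oracles

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. For a distribution $p$ on $\mathbb B$, write $p_t=p*\mathcal N(0,t^2I)$. Evaluating the score is equivalent to evaluating the denoiser

$$D_p(x,t)=x+t^2\nabla\log p_t(x)=\mathbb E[X\mid X+tZ=x],$$

where $X\sim p$ and $Z\sim\mathcal N(0,I)$ are independent.

**Definition 1 (Oracle).** An *$\eta$-oracle* for $p$ is a measurable function $\hat D_p$ with $\|\hat D_p(x,t)-D_p(x,t)\|\le\eta$ for all $x\in\mathbb R^d$ and $t>0$.

A $Q$-query algorithm makes at most $Q$ evaluations of $\hat D_p$ and $\hat D_q$, whatever answers it receives. It may be randomized and adaptive, and all other computation is free.

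### 2.2 Definition of Testers and Evaluators

Let $\mathcal P_{d,N}$ be the class of distributions on $\mathbb B$ supported on at most $N$ points. It contains the models that memorize $N$ training samples. We let $\mathcal P_{d,\infty}$ be the class of all distributions on $\mathbb B$.

**Definition 2 (Tester and evaluator).** Fix a class of distributions and an accuracy $\eta$. Each requirement below must hold with probability at least $2/3$, for all $p,q$ in the class and all $\eta$-oracles for them.

- A *$(\delta,\varepsilon)$-tester* accepts if $W_2(p,q)\le\delta$ and rejects if $W_2(p,q)>\varepsilon$.
- An *evaluator with distortion $K$ and tolerance $\varepsilon$* outputs a number $\hat W$ with
$$W_2(p,q)-\varepsilon\le\hat W\le K\,W_2(p,q)+\varepsilon .$$

Empirical PFD with the identity descriptor satisfies the left inequality once its sampler is accurate and enough seeds are used. The question is how small $K$ can be, for PFD or for any replacement.

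## 3 Quantifying the Cost of Evaluation

### 3.1 A Lower Bound for All Algorithms

Recall that $W_1\le W_2\le W_\infty$.

**Theorem 1.** *There is a universal $n_0$ with the following property. Let $d\ge n\ge n_0$ and $0<\delta\le1/2$, and suppose that*

$$L:=\exp(10^{-6}\delta^2n)\ge n .$$

*Then no algorithm making at most $L$ queries to $L^{-1}$-oracles can distinguish*

$$W_\infty(p,q)\le\delta\qquad\text{from}\qquad W_1(p,q)>1$$

*with probability $2/3$ for all $p,q$ supported on at most $e^n$ unit vectors. The same holds if each query returns the exact denoiser plus independent $\mathcal N(0,L^{-2}I)$ noise.*

The proof is in Appendix B. The construction places many close pairs of points on a sphere and colors each point positive or negative. Both distributions charge every point, but $p$ favors positive points and $q$ favors negative ones. If partners have opposite colors, transport is cheap. If they have equal colors, it is expensive.

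To learn which case holds, an algorithm must see both points of some pair. Finding one point is easy, but that point then hides its partner. Queries near it are dominated by the point itself, and queries far from it are dominated by unrelated points.

### 3.2 A Matching Tester

**Assumption 1 (Covering number).** The supports of $p$ and $q$ lie in $\mathbb B$, and their union is covered by $e^H$ balls of radius $\varepsilon/12$. The algorithm knows $H\ge1$ but not the balls.

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there are $c,C>0$ with the following property. Under Assumption 1, for $0<\delta\le c$, there is a $(\delta,\varepsilon)$-tester that makes at most*

$$C H^4\exp(C\delta^2H)$$

*queries, provided that either*

*(a) both oracles have uniform error at most $cH^{-3/2}$; or*

*(b) at every noise level $t$, their root-mean-square errors under $p_t$ and $q_t$, respectively, are at most $cH^{-1/2}e^{-C\delta^2H}$.*

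The proof is in Appendix C. The tester reweights the noising process of $p$ so that its output resembles the noised version of $q$. If $W_2\le\delta$, a reweighting with relative entropy $O(\delta^2H)$ achieves this exactly, so $O(1+\delta^2H)$ multiplicative updates suffice. The weights are never stored. They are simulated recursively, and each round multiplies the cost by only a constant.

### 3.3 The Optimal Trade-off

**Theorem 3.** *Fix $\varepsilon\in(0,1/4]$. There are $c,C>0$, depending only on $\varepsilon$, such that the following holds on $\mathcal P_{d,N}$ whenever $m:=\min\{d,\log N\}\ge C$.*

*(i) If $C\sqrt{\log m/m}\le\delta\le c$ and $e^{-c\delta^2m}\le\eta\le m^{-2}$, then the optimal number of queries of a $(\delta,\varepsilon)$-tester lies between $e^{c\delta^2m}$ and $e^{C\delta^2m}$.*

*(ii) If $m^5\le Q\le e^{cm}$ and $Q^{-1}\le\eta\le m^{-2}$, then the optimal distortion of a $Q$-query evaluator with tolerance $\varepsilon$ lies between $c\sqrt{m/\log Q}$ and $C\sqrt{m/\log Q}$.*

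*The constants can be chosen so that $\eta=m^{-2}$ is always admissible.*

The proof is in Appendix D. Table 1 places the result beside earlier bounds.

**Table 1: Comparison of access models.** The last row assumes a fixed tolerance, $\eta=d^{-2}$ and $C\le K\le c\sqrt{d/\log d}$.

| Access | Task | Cost |
|---|---|---|
| Samples [DNNR09] | Testing closeness in $W_1$ | Exponential in $d$ |
| Communication [AIK08] | $W_2$ within a factor $K$ | $\Omega(d/K^2)$ bits |
| Scores accurate on average [XP26] | Sampling | $\tilde\Omega(\sqrt d)$ queries |
| Uniformly accurate scores (**this work**) | $W_2$ with distortion $K$ | $\exp(\Theta(d/K^2))$ queries |

## 4 Findings for PFD and Its Variants

**Every efficient coupling fails on some close pair.** A numerical implementation of PFD produces an approximate coupling of $p$ and $q$. The next statement applies to all such couplings, including those in which each output depends on both models.

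**Corollary 1.** *Take $d,n,\delta,L$ as in Theorem 1. Suppose a procedure makes at most $L/1000$ queries and outputs $(\hat X,\hat Y)\in\mathbb B^2$. Suppose its marginals are within $1/8$ of $p$ and $q$ in $W_2$, for all $p,q$ in the class of Theorem 1 and all $L^{-1}$-oracles. Then, for some such pair and oracles,*

$$W_\infty(p,q)\le\delta\qquad\text{but}\qquad\big(\mathbb E\|\hat X-\hat Y\|^2\big)^{1/2}>\tfrac12 .$$

**Polynomial smoothness does not help.** The estimation theorem of [ZHC+25] assumes Lipschitz and uniformly close scores. Take $d=n$ and convolve the distributions in Theorem 1 with $\mathcal N(0,n^{-2}I)$. This only replaces the noise level $t$ by $t'=(t^2+n^{-2})^{1/2}$. The new scores can therefore be simulated from the old oracles with uniform error $n^2/L$, and the two cases remain indistinguishable.

The Jacobian of each score is $-I/t'^2+\mathrm{Cov}(X\mid x)/t'^4$. Hence the scores are $n^4$-Lipschitz, and they differ by at most $2n^2$. The two cases now satisfy $W_\infty\le\delta$ and $W_1>1-2/\sqrt n$.

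**The cost is a power of the number of memorized samples.** When $\log N\le d$, the complexity in Theorem 3(i) is $N^{\Theta(\delta^2)}$. With polylogarithmically many queries in $N$, the optimal distortion is $\Theta(\sqrt{\log N/\log\log N})$.

## 5 Discussion & Conclusion

Scores make Wasserstein comparison much cheaper than samples do, but only across a wide gap. At a fixed tolerance and oracle error $d^{-2}$, polynomially many queries suffice exactly when $\delta=O(\sqrt{\log d/d})$. A small PFD remains a valid certificate of closeness. Reading a large value of PFD, or of any efficient replacement, as evidence of a large Wasserstein error requires assumptions on the data.

The results have three limits. First, the lower bound needs a nonzero oracle error, and we do not resolve the case of exact real-valued scores. Second, it is a worst-case, black-box bound whose instances have exponentially many atoms, so it does not address methods that inspect the weights of a small network. Third, the constants and their dependence on $\varepsilon$ are not optimized, and the tester is not intended for practical use.

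## 6 Impact Statement

This work is theoretical. It may help auditors of generative models decide which conclusions black-box score access can support.

---

Appendix A reviews earlier work. Appendices B and C prove Theorems 1 and 2, each with its own notation. Appendix D proves the remaining statements.

## A Related Works

### A.1 Comparing Diffusion Models

PFD, the inequality $W_2\le\mathtt{PFD}$ and the evaluation protocol studied here come from [ZHC+25]. Upper bounds on the distance between probability flow maps, when one target is regular, appear in [CPZ25, CEP26]. Beigi et al. [BEMN25] construct transports from product measures in time polynomial in the dimension, using sequential samplers.

### A.2 Lower Bounds for Transport Distances

Transport distance on the Hamming cube does not embed well in $L_1$ [KN06], and approximating it within a factor $D$ takes $\Omega(d/D)$ bits of communication [AIK08]. Hamming distance is squared Euclidean distance, so $D=K^2$ gives the entry in Table 1. Query bounds are also known for pairwise-distance oracles [ABRR25] and range-counting oracles [DMO+25]. Hiding a matching behind decoys is a classical device in sublinear algorithms [PR07].

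### A.3 Score Query Complexity

Xun and Price [XP26] initiated score-query lower bounds for diffusion sampling; see also [KW26, Sco26, Set26]. Like them, we use a random codebook whose bulk averages out. Their oracle may err substantially on unlikely inputs. Ours may not, and its answers readily reveal codewords. What stays hidden is the pairing between codewords.

### A.4 Ingredients of the Tester

The updates resemble proportional allocation [AZM18], and their entropy analysis follows the standard argument for multiplicative weights and Sinkhorn iteration [AWR17]. Recursive local simulation comes from sublinear graph algorithms [PR07, NO08, YYI09]. We also use an elementary Bernoulli factory [KO94] and the Girsanov analysis of diffusion samplers [CCL+23].

## B Proof in Section 3.1

Throughout, $n$ is sufficiently large. We work on the unit sphere $\mathbb S\subset\mathbb R^n$, with uniform probability measure $\sigma$. If $d>n$, the denoisers depend only on the first $n$ coordinates of a query, so we project each query onto these coordinates.

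Write $C(u,s)=\{z\in\mathbb S:\langle z,u\rangle\ge s\}$. We use the standard bound [Bal97]

$$\sigma(C(u,s))\le e^{-ns^2/2}\qquad(0\le s<1),\tag{1}$$

and the fact that $\langle z,u\rangle$ has density at most $\sqrt n$ under $\sigma$. Set

$$a=\tfrac1{10},\qquad b=\tfrac{\delta^2}{40},\qquad \xi=L^{-3},\qquad v=\sigma(C(u,a)),\qquad J=\lceil L^9/v\rceil .$$

A cap has at least the area of its base, which gives $v\ge(1-a^2)^{(n-1)/2}/(2n)$. Hence

$$e^{-n/190}\le v\le e^{-n/200},\qquad J\le e^{n/150}.$$

### B.1 The Two Ensembles

Draw $J$ independent pairs

$$x_i\sim\sigma,\qquad y_i=\varrho x_i+\sqrt{1-\varrho^2}\,\zeta_i,\qquad\varrho=1-\delta^2/2,$$

where $\zeta_i$ is uniform on the unit sphere of $x_i^\perp$. Then $\|x_i-y_i\|=\delta$, and the law of the pair is symmetric in its two points.

Give each $x_i$ an independent uniform color in $\{+,-\}$. In the **near** ensemble, $y_i$ has the opposite color. In the **far** ensemble, it has the same color.

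Let $\mu_p$ give mass $19/(20J)$ to each positive point and $1/(20J)$ to each negative point. Define $\mu_q$ with the colors exchanged, and let $p,q$ be the normalizations of $\mu_p,\mu_q$. Each has $2J\le e^n$ atoms. In both ensembles, $\mathbb E\mu_p=\mathbb E\mu_q=\sigma$.

**Lemma 1.** *In the near ensemble, $W_\infty(p,q)\le\delta$. In the far ensemble, $W_1(p,q)>1$ with probability $1-o(1)$.*

*Proof.* In the near ensemble, both distributions give mass $1/J$ to each pair, so mass can be moved within pairs.

In the far ensemble, points of opposite colors belong to different pairs. By (1), all inner products between points of different pairs are at most $1/5$, except with probability $2J^2e^{-n/50}=o(1)$. The two color classes are then at distance at least $\sqrt{8/5}>5/4$. By the law of large numbers, the masses of the positive class under $p$ and $q$ tend in probability to $0.95$ and $0.05$. So, with probability $1-o(1)$, every coupling moves mass at least $4/5$ between the classes. ∎

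### B.2 A Uniformly Accurate Oracle

**Lemma 2.** *In either ensemble, there is an event $\mathcal G$ of probability at least $1-e^{-n^2}$ on which the following holds. For $\mu\in\{\mu_p,\mu_q\}$ and every cap $C=C(u,s)$ with $-1\le s\le a$,*

$$|\mu(C)-\sigma(C)|\le12\xi\sigma(C),\qquad\Big\|\int_Cz\,d(\mu-\sigma)\Big\|\le12\xi\sigma(C).\tag{2}$$

*In particular, every cap $C(u,a)$ contains at most $3L^9$ of the points.*

*Proof.* Let $\gamma=e^{-n}$, and let $\mathcal U$ be a $\gamma$-net of $\mathbb S$ of size at most $(3/\gamma)^n$. Call $C(u,s)$ a grid cap if $u\in\mathcal U$, $s\in\gamma\mathbb Z\cap[-2,2]$, and its measure is at least $v/2$.

Fix a grid cap $C$. Let $g$ be the constant 1, or $\langle\cdot,e\rangle$ for some $e\in\mathcal U$. Then $\int_Cg\,d\mu$ is an average of $J$ independent variables, one for each pair. Each has mean $\int_Cg\,d\sigma$, absolute value at most 2, and second moment at most $2\sigma(C)$. Bernstein's inequality gives

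$$\Pr\Big(\Big|\int_Cg\,d(\mu-\sigma)\Big|>\xi\sigma(C)\Big)\le2e^{-J\xi^2\sigma(C)/7}\le2e^{-n^3/14}.$$

There are $e^{O(n^2)}$ triples $(\mu,C,g)$. Let $\mathcal G$ be the event that none of these deviations occurs.

Any cap $C$ in the statement lies between grid caps $C^-=C(u',s'+3\gamma)$ and $C^+=C(u',s')$, and

$$\sigma(C^+\setminus C^-)\le3\gamma\sqrt n\le\xi v\le\xi\sigma(C).$$

On $\mathcal G$, it follows that $\mu(C^+\setminus C^-)\le4\xi\sigma(C)$. Comparing $C$ with $C^-$ gives $|\int_Cg\,d(\mu-\sigma)|\le6\xi\sigma(C)$. The norm of a vector is at most twice its largest inner product with an element of $\mathcal U$, which proves (2).

Finally, the number of points in $C(u,a)$ is $J(\mu_p+\mu_q)(C(u,a))\le2(1+12\xi)Jv\le3L^9$. ∎

For a direction $u$, let $\tau(u)$ be the largest value of $\langle z,u\rangle$ among the $2J$ points. Define

$$h(u)=\max\{a,\tau(u)-b\},\qquad V(u)=\{\text{points }z:\langle z,u\rangle\ge h(u)\}.$$

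We say that $u$ *exposes* the points of $V(u)$.

For a query $(x,t)$, write $x/t^2=\lambda u$ with $\lambda\ge0$ and $u\in\mathbb S$, using a fixed $u$ if $x=0$. All atoms have norm one, so the true denoiser is $A/Z$, where

$$(Z,A)=\int(1,z)\,e^{\lambda\langle z,u\rangle}\,d\mu(z)$$

and $\mu$ is $\mu_p$ or $\mu_q$. Split the exponential as $\phi+\psi$, where

$$\phi(z)=e^{\lambda\min\{\langle z,u\rangle,a\}},\qquad\psi(z)=\big(e^{\lambda\langle z,u\rangle}-e^{\lambda a}\big)_+ .$$

Our oracle returns $\hat A/\hat Z$, where

$$(\hat Z,\hat A)=\int(1,z)\,\phi\,d\sigma+\int_{V(u)}(1,z)\,\psi\,d\mu.\tag{3}$$

This answer depends on the instance only through the positions and colors of the exposed points.

**Lemma 3.** *On $\mathcal G$, the oracle (3) has error at most $100L^{-3}$ at every query.*

*Proof.* We have

$$\phi=e^{-\lambda}+\int_{-1}^a\lambda e^{\lambda s}\,\mathbf 1_{C(u,s)}\,ds,$$

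so $\phi$ is a nonnegative combination of indicators of the caps in Lemma 2. Hence $\int\phi\,d\sigma\le2\int\phi\,d\mu\le2Z$. Replacing $\mu$ by $\sigma$ in the $\phi$ term therefore changes each of $Z$ and $A$ by at most $24\xi Z$.

It remains to bound the omitted mass $\Gamma=\int_{\mathbb S\setminus V(u)}\psi\,d\mu$. Only points with $a<\langle z,u\rangle<\tau(u)-b$ contribute to it.

- Suppose $\lambda\ge n/1000$. At most $3L^9$ points contribute, each with at most 19 times the mass of the point attaining $\tau(u)$. Since $\lambda b\ge25\log L$, we get $\Gamma/Z\le57L^9e^{-\lambda b}\le\xi$.
- Suppose $\lambda<n/1000$. By (2), $\Gamma\le2ve^\lambda$ and $Z\ge e^{-\lambda}/2$. Hence $\Gamma/Z\le4e^{-3n/1000}\le\xi$.

Thus $|\hat Z-Z|$ and $\|\hat A-A\|$ are at most $25\xi Z$. Since $\|A\|\le Z$, the ratio has error at most $50\xi/(1-25\xi)\le100\xi$. ∎

### B.3 Partners Stay Hidden

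Consider a deterministic strategy that adaptively chooses at most $L$ directions. For each direction $u$, it receives the positions and colors of $V(u)$. By (3), such a strategy can simulate any deterministic $L$-query algorithm. A *collision* occurs if both points of some pair are exposed, possibly by different queries.

**Lemma 4.** *In either ensemble, a collision has probability at most $8L^{-89}$. The total variation distance between the transcripts in the two ensembles satisfies the same bound.*

*Proof.* Fix $i$, and run the strategy on the configuration with $y_i$ deleted. Write $h^-$ and $V^-$ for the thresholds and exposed sets of this configuration. The modified run is determined by the remaining colored points. Conditionally on them, $\zeta_i$ is still uniform.

For every direction $u$, we have $\langle x_i,u\rangle\le h^-(u)+b$ and $h^-(u)\ge a$. Since $a\delta^2/2=2b$,

$$\varrho\langle x_i,u\rangle\le(1-\delta^2/2)\big(h^-(u)+b\big)\le h^-(u)-b .$$

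Also $\sqrt{1-\varrho^2}\le\delta$. So $\langle y_i,u\rangle\ge h^-(u)$ forces $\langle\zeta_i,u\rangle\ge\delta/40$. By (1) in $x_i^\perp$, this has conditional probability at most $e^{-(n-1)\delta^2/3200}\le L^{-100}$.

Let $E_i$ be the event that the modified run exposes $x_i$. Let $F_i$ be the event that $\langle y_i,u\rangle\ge h^-(u)$ for some query $u$ of the modified run. A union bound gives

$$\Pr(E_i\cap F_i)\le L^{-99}\Pr(E_i).\tag{4}$$

Now restore $y_i$. The true threshold is $h(u)=\max\{h^-(u),\langle y_i,u\rangle-b\}$, which has three consequences:

- $u$ exposes $y_i$ if and only if $\langle y_i,u\rangle\ge h^-(u)$;
- if $u$ does not expose $y_i$, then $V(u)=V^-(u)$;
- in all cases, $V(u)\setminus\{y_i\}\subseteq V^-(u)$.

The two runs therefore make the same queries up to and including the first query that exposes $y_i$. If the true run exposes $y_i$, and exposes $x_i$ no later, then $E_i\cap F_i$ occurs. On $E_i\setminus F_i$, the runs coincide and the true run exposes $x_i$. By (4), $\Pr(E_i)\le2\Pr(E_i\setminus F_i)$, and so

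$$\Pr(y_i\text{ is exposed, and }x_i\text{ no later})\le2L^{-99}\Pr(x_i\text{ is exposed}).$$

The same inequality holds with $x_i$ and $y_i$ exchanged. By Lemma 2, the expected number of exposed points is at most $3L^{10}+2Je^{-n^2}\le4L^{10}$. Summing over all points bounds the collision probability by $8L^{-89}$.

For the second claim, condition on all positions $(x_i,y_i)$, whose law is the same in both ensembles. The strategy becomes a decision tree that reads colors. A leaf that reads $k$ points from distinct pairs has probability $2^{-k}$ in both ensembles. The two transcript laws therefore differ only on leaves with a collision. ∎

*Proof of Theorem 1.* Suppose the algorithm exists, and run it with the oracles (3). By Lemmas 1–3, it answers "near" with probability at least $2/3-o(1)$ in the near ensemble and at most $1/3+o(1)$ in the far ensemble. Lemma 4, applied for each value of its internal randomness, bounds the difference by $o(1)$. This is a contradiction.

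For the noisy version, add the same Gaussian noise to (3) and treat it as internal randomness. On $\mathcal G$, each answer is within total variation distance $L\cdot100L^{-3}$ of a noisy exact answer. The full transcripts are then within $100/L=o(1)$, and the same contradiction follows. ∎

## C Proof in Section 3.2

Constants in this appendix depend only on $\varepsilon$. Let $\|\cdot\|_1$ be the total variation norm of a signed measure, so that $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. We project all oracle answers onto $\mathbb B$, which cannot increase their error. Set

$$\alpha=\frac{\varepsilon^2}{100},\qquad\varepsilon_0=\frac{\varepsilon}{12},\qquad r=\frac{2}{\varepsilon_0^2}\Big(2H+\log\frac1\alpha\Big),\qquad T=\Big\lceil\frac{r\delta^2}{\alpha^2}\Big\rceil .$$

Since $r=O(H)$, a sufficiently small $c$ ensures $2\alpha T\le H$. Define also

$$\lambda=1+\frac4\alpha\Big(H+\log\frac6\alpha\Big),\qquad h_0=\begin{cases}(48r\lambda^2)^{-1}&\text{in case (a)},\\ \alpha^2e^{-4\alpha T}/(9r)&\text{in case (b)},\end{cases}$$

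and use the step size $h=r/\lceil r/h_0\rceil$. With suitable constants in Theorem 2, the oracle error $\eta$ satisfies $\eta^2\le h_0$ in both cases.

### C.1 Simulating the Diffusion

Let $X\sim p$, let $W$ be an independent Brownian motion, and put $\theta_s=sX+W_s$ for $0\le s\le2r$. Let $M_s$ and $\Sigma_s$ be the mean and covariance of $X$ given the path up to time $s$. We use the standard identities of stochastic localization (see [EM22]):

$$M_s=D_p(\theta_s/s,s^{-1/2}),\qquad d\theta_s=M_s\,ds+d\bar W_s,\qquad dM_s=\Sigma_s\,d\bar W_s .$$

Here $\bar W$ is a Brownian motion in the filtration of $\theta$. Since $X\in\mathbb B$, we have $\|\Sigma_s\|_F\le\operatorname{Tr}\Sigma_s\le1$.

Define the *prefix* $u=(\theta_h,\theta_{2h},\dots,\theta_r)$ and the *endpoint* $y=\theta_{2r}$. Let $P$ be the law of $(y,u)$, with endpoint marginal $P^y$. Given $(X,y)$, the prefix is a Brownian bridge from $0$ to $y$, observed on the grid. Its conditional law $G(\cdot\mid y)$ depends on neither $X$ nor $p$, and it can be sampled without queries.

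Let $\hat P$ be the law of $(y,u)$ under the Euler scheme

$$\theta_{(i+1)h}=\theta_{ih}+h\hat M_i+\sqrt h\,Z_i,\qquad\hat M_i=\hat D_p\big(\theta_{ih}/(ih),(ih)^{-1/2}\big),$$

where $\theta_0=0$, $\hat M_0=0$, and the $Z_i$ are independent standard Gaussian vectors.

**Lemma 5.** *If $0\le f\le e^{2\alpha T}$ and $\int f\,dP\le1$, then $\int f\,d|\hat P-P|\le\alpha$.*

*Proof.* Work under the true law, and put

$$e_s=\hat M_{\lfloor s/h\rfloor}-M_s,\qquad A=\int_0^{2r}\|e_s\|^2ds,\qquad R=\exp\Big(\int_0^{2r}e_s\cdot d\bar W_s-\frac A2\Big).$$

Since $e_s$ is bounded, Girsanov's theorem shows that reweighting by $R$ turns the grid path into the Euler scheme. It therefore suffices to prove $\mathbb E[f|R-1|]\le\alpha$.

Fix a grid time $s_0$ and let $Y_s=M_{s_0+s}-M_{s_0}$. By Itô's formula and $\|\Sigma\|_F\le1$, the process

$$(1+s/h)^{-1/2}\exp\Big(\frac{\|Y_s\|^2}{2(h+s)}\Big)$$

is a supermartingale. For $s\le h$, this gives $\mathbb Ee^{\|Y_s\|^2/(4h)}\le\sqrt2$. Itô's isometry also gives $\mathbb E\|Y_s\|^2\le h$. Let $I=\int_0^{2r}\|M_s-M_{h\lfloor s/h\rfloor}\|^2ds$. Then $\mathbb EI\le2rh$ and, by Jensen's inequality, $\mathbb Ee^{I/(8rh)}\le\sqrt2$.

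*Case (a).* Here $A\le h+4r\eta^2+2I$. The choice of $h_0$ gives $\mathbb Ee^{3\lambda^2A}\le e^{1/3}\sqrt2\le2$. For $k=\pm\lambda$, apply Cauchy–Schwarz against the exponential martingale of $2k\int e_s\cdot d\bar W_s$ to get

$$\mathbb ER^k\le\big(\mathbb Ee^{(2k^2-k)A}\big)^{1/2}\le\sqrt2 .$$

Hence $\mathbb Ee^{\lambda|\log R|}\le3$. We have $|R-1|\le\alpha/2$ when $|\log R|\le\alpha/4$, and $|R-1|\le e^{|\log R|}$ always. Since $f\le e^H$,

$$\mathbb E[f|R-1|]\le\frac\alpha2+3e^He^{-(\lambda-1)\alpha/4}=\alpha .$$

*Case (b).* Since $\theta_s/s\sim p_{s^{-1/2}}$, we have $\mathbb EA\le h+4r\eta^2+4rh\le9rh_0$. Also $\mathbb E[-\log R]=\mathbb EA/2$. Pinsker's inequality gives $\mathbb E|R-1|\le\sqrt{\mathbb EA}\le\alpha e^{-2\alpha T}$. ∎

Let $\nu$ and $\hat\nu$ be the true and Euler laws of the prefix for $q$. Lemma 5 with $f=1$, applied to each model, gives

$$\|\hat P-P\|_1\le\alpha,\qquad\|\hat\nu-\nu\|_1\le\alpha.\tag{5}$$

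Both Euler laws have positive densities, so we can write

$$\hat P(dy,du)=\rho(u)\,\hat\nu(du)\,B(dy\mid u).$$

The function $\rho$ is an explicit product of ratios of Gaussian densities. The kernel $B$ is sampled by continuing the Euler scheme for $p$. Evaluating $\rho$, or sampling from $B$, $\hat P$ or $\hat\nu$, takes at most $2r/h$ queries. We call this amount one *unit*.

### C.2 Implicit Multiplicative Updates

We will construct functions $g_0,\dots,g_{T-1}$ from prefixes to $[0,1]$. Given $g_0,\dots,g_{j-1}$, define

$$w_j(u)=\prod_{i<j}(1-\alpha g_i(u)),\qquad N_j(y)=\int w_j(u)\,G(du\mid y),\qquad f_j(y,u)=\frac{w_j(u)}{N_j(y)},$$

and the probability kernels

$$G_j(du\mid y)=f_j(y,u)\,G(du\mid y),\qquad B_j(dy\mid u)\propto\frac{B(dy\mid u)}{N_j(y)} .$$

For $j\le T$, we have $f_j\le(1-\alpha)^{-T}\le e^{2\alpha T}$ and $\int f_j\,dP=1$. Let $\mu_j$ be the prefix marginal of $f_jP$, and define the *load*

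$$\ell_j(u)=\rho(u)\,w_j(u)\int\frac{B(dy\mid u)}{N_j(y)} .$$

The measure $\ell_j\hat\nu$ is the prefix marginal of $f_j\hat P$. By Lemma 5,

$$\|\ell_j\hat\nu-\mu_j\|_1\le\alpha.\tag{6}$$

Finally, put $a_j(y)=\int g_j(u)\,G_j(du\mid y)$. For $z\in[0,1]$, a *$z$-coin* is a procedure that returns 1 with probability $z$ and 0 otherwise, using fresh randomness on each call.

**Lemma 6.** *The functions $g_j$ can be chosen so that, for all $u$,*

$$g_j(u)\big(\ell_j(u)-1\big)\ge\big(\ell_j(u)-1\big)_+-\alpha\ell_j(u).\tag{7}$$

*Moreover, a $g_j(u)$-coin and an $a_j(y)$-coin can each be simulated with expected cost at most $3(100/\alpha^2)^j$ units, for every input.*

*Proof.* We construct, by induction, exact samplers for $G_j$ and $B_j$ and a $g_j$-coin. Initially $G_0=G$, $B_0=B$ and $g_0=\mathbf 1\{\rho>1\}$. Suppose that levels $0,\dots,j$ have been constructed.

*Auxiliary coins.* For an $a_j(y)$-coin, draw $u\sim G_j(\cdot\mid y)$ and flip a $g_j(u)$-coin.

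Next, draw $k\ge0$ with probability $(1-\alpha)\alpha^k$, and return 1 if $k$ independent $a_j(y)$-coins all return 1. This uses at most one $a_j$-coin in expectation, and its success probability is

$$b_j(y)=\frac{1-\alpha}{1-\alpha a_j(y)}\in[1-\alpha,1].$$

Multiplying two independent coins then gives a coin with success probability

$$c_j(u)=(1-\alpha g_j(u))\int b_j(y)\,B_j(dy\mid u)\in[\tfrac12,1].$$

*Samplers at the next level.* Since $N_{j+1}=N_j(1-\alpha a_j)$, we have

$$G_{j+1}\propto(1-\alpha g_j)G_j,\qquad B_{j+1}\propto b_jB_j,\qquad\ell_{j+1}=\frac{c_j}{1-\alpha}\,\ell_j .$$

Both kernels can therefore be sampled exactly by rejection, with at most two trials in expectation.

*The next coin.* For each $i\le j$, estimate $c_i(u)$ by the mean $\tilde c_i$ of $n_i=\lceil4\alpha^{-2}\rceil(j+1-i)^2$ independent coins. Put

$$\tilde\ell=\rho(u)\prod_{i\le j}\frac{\tilde c_i}{1-\alpha}.$$

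The new coin returns $\mathbf 1\{\tilde\ell>1\}$, and we *define* $g_{j+1}(u)$ to be its success probability. Thus $g_{j+1}$ is a deterministic function.

Write $\ell=\ell_{j+1}(u)$. By independence, $\mathbb E\tilde\ell=\ell$ and

$$\mathbb E(\tilde\ell/\ell)^2=\prod_{i\le j}\Big(1+\frac{1-c_i}{c_in_i}\Big)\le\exp\Big(\sum_{i\le j}\frac1{n_i}\Big)\le e^{\alpha^2/2}\le1+\alpha^2 .$$

Hence $\mathbb E|\tilde\ell-\ell|\le\alpha\ell$. Taking expectations in

$$(\ell-1)_+-\mathbf 1\{\tilde\ell>1\}(\ell-1)\le|\tilde\ell-\ell|$$

proves (7).

*Cost.* Let $S_j$ be the sum of the worst-input expected costs of the $G_j$ sampler, the $B_j$ sampler and the $g_j$-coin. An $a_j$-coin costs at most $S_j$, and a $c_j$-coin at most $2S_j$. By Wald's identity, each sampler at level $j+1$ costs at most $2S_j$. Therefore $S_0\le3$ and

$$S_j\le1+4S_{j-1}+10\alpha^{-2}\sum_{i<j}(j-i)^2S_i .$$

For $\Lambda=100\alpha^{-2}$, we have $\sum_{k\ge1}k^2\Lambda^{-k}\le2/\Lambda$. Induction gives $S_j\le3\Lambda^j$. ∎

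### C.3 The Test Statistic

Define

$$\Delta_j=\int g_j\,d\mu_j-\int g_j\,d\nu=\int a_j\,dP^y-\int g_j\,d\nu,\qquad\bar\Delta=\frac1T\sum_{j<T}\Delta_j .$$

**Lemma 7.** *If $W_2(p,q)\le\delta$, then $\bar\Delta\le2\alpha$.*

*Proof.* Let $(X,X')$ be an optimal coupling, independent of $W$. Let $\pi$ be the joint law of $y=2rX+W_{2r}$ and the grid path $u_s=sX'+W_s$, $s\le r$. Its marginals are $P^y$ and $\nu$. Moreover,

$$u_s=\frac{s}{2r}\,y+\beta_s+s(X'-X),$$

where $\beta$ is a Brownian bridge on $[0,2r]$ independent of $(X,X',y)$.

The last term is the restriction of the shift $\min\{s,2r-s\}(X'-X)$, whose squared Cameron–Martin norm is $2r\|X-X'\|^2$. The Cameron–Martin formula, data processing and convexity give $\mathrm{KL}(\pi\|P)\le r\delta^2\le T\alpha^2$.

Since $\mathrm{KL}(\pi\|f_TP)\ge0$, we have $\int\log f_T\,d\pi\le T\alpha^2$. On the other hand,

$$\log f_T=\sum_{j<T}\log\frac{1-\alpha g_j(u)}{1-\alpha a_j(y)}\ge\sum_{j<T}\big(\alpha a_j(y)-\alpha g_j(u)-\alpha^2\big).$$

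Integrating against $\pi$ gives $T(\alpha\bar\Delta-\alpha^2)\le T\alpha^2$. ∎

**Lemma 8.** *If $W_2(p,q)>\varepsilon$, then $\bar\Delta>8\alpha$.*

*Proof.* By (5), (6), (7) and $\int\ell_j\,d\hat\nu\le2$,

$$\Delta_j\ge\int g_j(\ell_j-1)\,d\hat\nu-2\alpha\ge\int(\ell_j-1)_+\,d\hat\nu-4\alpha\ge\mathrm{TV}(\mu_j,\nu)-6\alpha .$$

It therefore suffices to show that $\mathrm{TV}(\mu_j,\nu)>14\alpha$ for every $j<T$.

Let $\Pi(u)$ be the center of the cover in Assumption 1 that is nearest to $\theta_r/r=X+W_r/r$. Fix $X$ and a center $z$ with $\|z-X\|\le\varepsilon_0$. If a center $z'$ satisfies $\|z'-X\|>3\varepsilon_0$, then the half-space of points at least as close to $z'$ as to $z$ lies at distance

$$\frac{\|X-z'\|^2-\|X-z\|^2}{2\|z-z'\|}\ge\frac{\|X-z'\|-\|X-z\|}{2}\ge\varepsilon_0$$

from $X$. A Gaussian tail bound and a union bound give

$$\Pr\big(\|\Pi(u)-X\|>3\varepsilon_0\big)\le e^He^{-r\varepsilon_0^2/2}=\alpha e^{-H}.\tag{8}$$

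Reweight the law of $(X,y,u)$ by $f_j$. Since $\mathbb E[f_j\mid X,y]=1$, we still have $X\sim p$, while now $u\sim\mu_j$. Since $f_j\le e^H$, the event in (8) now has probability at most $\alpha$. Applying (8) to $q$ without reweighting gives $X'\sim q$ and $u'\sim\nu$ with the same guarantee.

Suppose $\mathrm{TV}(\mu_j,\nu)\le14\alpha$. Glue these two laws along a maximal coupling of $u$ and $u'$. Then $\|X-X'\|\le6\varepsilon_0$ except with probability $16\alpha$, so

$$W_2^2(p,q)\le36\varepsilon_0^2+64\alpha=0.89\,\varepsilon^2 .$$

This is a contradiction. ∎

*Proof of Theorem 2.* Draw $j$ uniformly from $\{0,\dots,T-1\}$, an endpoint $y$ from $\hat P$, and a prefix $u$ from $\hat\nu$. Record an $a_j(y)$-coin minus a $g_j(u)$-coin. By (5), this variable has mean within $2\alpha$ of $\bar\Delta$, and its variance is at most one.

Average $\lceil10/\alpha^2\rceil$ independent copies, and accept if the average is at most $5\alpha$. By Chebyshev's inequality, the average is within $3\alpha$ of $\bar\Delta$ with probability at least $0.9$. On that event, Lemmas 7 and 8 show that the answer is correct.

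By Lemma 6, the expected number of queries is

$$O\big(\alpha^{-2}(100/\alpha^2)^T\,r/h\big)\le CH^4e^{C\delta^2H}.$$

Stop the algorithm at ten times this bound. By Markov's inequality, its success probability remains at least $0.8$. ∎

## D Proofs in Sections 3.3 and 4

*Proof of Theorem 3.* Take $n=\lfloor m\rfloor$. The instances in Theorem 1 then belong to $\mathcal P_{d,N}$. Any pair in $\mathcal P_{d,N}$ has a cover by $\min\{2N,(1+24/\varepsilon)^d\}$ balls of radius $\varepsilon/12$. So Assumption 1 holds with $H=C_1m$, where $C_1$ depends only on $\varepsilon$. For large $m$, the bound $\eta\le m^{-2}$ implies condition (a) of Theorem 2.

(i) For small $c$ and large $C$, the number $L$ in Theorem 1 is at least each of $n$, $e^{c\delta^2m}$ and $1/\eta$. A tester distinguishes the two cases of that theorem, which gives the lower bound. Theorem 2 gives the upper bound, because $\delta^2m\ge\log m$ absorbs the factor $H^4$. Increasing $C$ until $cC^2\ge2$ makes $\eta=m^{-2}$ admissible.

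(ii) For the lower bound, set $\delta=1000\sqrt{\log Q/n}$. Then $L=Q$, and $\delta\le1/2$ if $c$ is small. An evaluator with $K\le1/(4\delta)$ outputs at most $1/2$ when $W_\infty\le\delta$ and more than $3/4$ when $W_1>1$, each with probability at least $2/3$. Theorem 1 rules this out.

For the upper bound, set $\delta=c'\sqrt{\log Q/m}$. Since $Q\ge m^5$ and $m$ is large, a small $c'$ ensures that $\delta\le\varepsilon$ and that the tester of Theorem 2 makes at most $Q$ queries. Output 0 if it accepts and 2 if it rejects. With $K=2/\delta$, the output 0 is valid whenever $W_2\le\varepsilon$, and the output 2 is valid whenever $W_2>\delta$. This is therefore an evaluator with distortion $2/\delta$. ∎

*Proof of Corollary 1.* If $W_1(p,q)>1$, the triangle inequality gives $\mathbb E\|\hat X-\hat Y\|^2>9/16$. Suppose this expectation were at most $1/4$ for every admissible pair with $W_\infty\le\delta$ and all its oracles.

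The variable $\|\hat X-\hat Y\|^2$ lies in $[0,4]$. By Chebyshev's inequality, the mean of 1000 independent copies is within $0.15$ of its expectation with probability greater than $2/3$. Comparing that mean with $0.4$ would distinguish the two cases with at most $L$ queries, contradicting Theorem 1. ∎
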